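# Stationary Equilibria of Discounted Robust Stochastic Games on Polish State Spaces with Tolerant Uncertainty Sets and a Finite Public Label

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kardeş, Ordóñez, and Hall proved that discounted robust stochastic games with finitely many states and actions have stationary equilibria. We extend their theorem to Polish state spaces. We assume that costs are bounded and that the uncertainty sets are compact, continuous in the state, and *tolerant*: laws that are weakly close to a set are also close to it in total variation. Tolerance is automatic on finite state spaces. It also holds for Wasserstein balls of any positive radius around continuous Euclidean dynamics, including deterministic ones. Under these assumptions, stationary $\varepsilon$-equilibria exist. An exact stationary equilibrium of an $I$-player game exists once the state carries a public, payoff-irrelevant label with $I$ values and unknown distribution. The label is consulted at only countably many states, and at none if the state space is discrete. We show that $I-1$ values do not suffice in general, and we give a finite approximation for a fluid queue.

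*Subject classifications:* games: stochastic; dynamic programming: Markov, infinite state; queues: optimization.

## 1. Introduction

In a robust stochastic game, the players know only that costs and transition laws lie in given sets, and each player guards against the worst case. Kardeş, Ordóñez, and Hall (2011, Theorem 4) showed that such a game has a stationary equilibrium when states and actions are finite and the sets are compact.

Workloads, inventories, and resource stocks are naturally continuous. On a continuum of states, however, existence fails even without uncertainty. Levy (2013) gives a game with finitely many actions and deterministic transitions that has no stationary approximate equilibrium. The standard general existence theorems avoid such examples by assuming transition densities or strong continuity of the transition law.

We show that uncertainty can replace these assumptions. If nature can slightly displace the next state, then a worst-case expectation depends only on the upper semicontinuous envelope of the continuation cost. Such envelopes form a compact family in a topology for which worst-case expectations are continuous. This allows us to pass to the limit in approximate equilibria.

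One obstacle remains. In the limit, the continuations feared by different players may sit at the same state. A finite public label separates them.

### 1.1. Summary of Contributions

Our results concern games with a Polish state space, finite action sets, bounded costs, and uncertainty sets satisfying Assumptions 1 (compactness) and 2 (tolerance).

1. We prove that stationary $\varepsilon$-equilibria exist, and that an exact stationary equilibrium exists with an $I$-valued label of unknown distribution (Theorem 1). The uncertainty sets need not be convex, rectangular across actions, or dominated by a common measure. For finitely many states, the statement reduces to the theorem of Kardeş et al., with no label and no added hypothesis.
2. We obtain exact stationary equilibria without labels for two-player turn-based games and for games with a sunspot coordinate that is itself subject to tolerant uncertainty. We also cover compact action sets when uncertainty is specified action by action (Corollaries 1–3).
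3. We prove that $I$ is the smallest number of label values that always suffices, even for Wasserstein balls around deterministic dynamics on a compact subset of the line (Theorem 2).
4. For a fluid queue with Lipschitz costs, we reduce $\varepsilon$-equilibrium computation to a finite robust game with $O(1/\varepsilon)$ states.

### 1.2. Outline of the Paper

After reviewing the literature, we describe the model in §2 and prove existence in §3. The lower bound on the number of labels is in §4, and the queueing application is in §5. We conclude in §6. The appendix verifies the assumptions for standard uncertainty sets.

### 1.3. Literature Review

Without uncertainty, stationary equilibria exist for finite state spaces (Fink 1964) and countable ones (Federgruen 1978). For general state spaces with transition densities, Nowak and Raghavan (1992) obtain them using public randomization. Duggan (2012) and He and Sun (2017) replace the randomization by noise conditions. Densities alone are not enough (Levy and McLennan 2015). Approximate equilibria are known under total variation continuity (Whitt 1980), densities (Nowak 1985), or setwise continuity (Saldi et al. 2024). These conditions exclude typical deterministic dynamics.

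For robust games, Huang et al. (2019) extend the finite-state theorem to risk preferences, and Roch and Wang (2025) study average rewards on finite state spaces. On infinite state spaces, Neufeld et al. (2023) and Li et al. (2026) treat a single decision maker. Jaśkiewicz and Nowak (2014) treat successive selves under atomless, additively structured transitions. Gai and Shi (2026) state an existence result for finite-horizon linear games with total variation uncertainty. We know of no earlier existence theorem for exact stationary equilibria in general-sum discounted games with Wasserstein uncertainty on a continuum of states.

Several of our tools are borrowed. The partition argument follows Whitt (1980) and Nowak (1985), and the passage to limits of graphs is in the spirit of Simon and Zame (1990). Hypo-convergence is classical (Dal Maso 1993). The smoothing effect of Wasserstein balls is familiar from their duality theory (Gao and Kleywegt 2023). Devices with unknown distributions appear in Riedel and Sass (2014) and Bose and Renou (2014).

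## 2. Problem Setup

### 2.1. Stochastic Games

The state space $\mathcal S$ is Polish, with metric $d$. Player $i\in\{1,\dots,I\}$ has a finite action set $A^i$. Put $A=\prod_iA^i$ and $X=\prod_i\Delta(A^i)$. For $x\in X$, let $\pi^a(x)$ be the probability of the action tuple $a$. Players minimize costs and discount by $\beta\in[0,1)$. A *stationary profile* is a Borel map $\mathbf x:\mathcal S\to X$.

Let $\mathcal P$ be the set of Borel probability measures on $\mathcal S$, with the weak topology. We write $\|q-q'\|=\sup_{|g|\le1}|\int g\,dq-\int g\,dq'|$ for total variation distance.

### 2.2. Uncertainty Sets

In state $s$, player $i$ considers a nonempty set
$$U^i_s\subseteq[-K,K]^A\times\mathcal P^A$$
of pairs $(C,P)$. Here $C_a$ is his cost and $P_a$ is the law of the next state under the tuple $a$. Put $H=K/(1-\beta)$. We impose two conditions on each player's sets.

**Assumption 1 (Compactness).** If $s_n\to s$ and $(C_n,P_n)\in U^i_{s_n}$, then a subsequence of $(C_n,P_n)$ converges to a point of $U^i_s$.

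**Assumption 2 (Tolerance).** If $s_n\to s$, $(C,P)\in U^i_s$, and $\hat P_n\to P$ weakly, then there are $(C_n,P_n)\in U^i_{s_n}$ with $C_n\to C$ and $\|P_{n,a}-\hat P_{n,a}\|\to0$ for all $a$.

Suppose $\mathcal S$ is finite, or countable and discrete. Then convergent sequences of states are eventually constant, and weak convergence implies convergence in total variation. Assumption 2 therefore holds automatically, and Assumption 1 says only that each $U^i_s$ is compact. Thus every game of Kardeş et al. is covered.

The following proposition, proved in the appendix, gives examples on a continuum. We write $W_p$ for the Wasserstein distance of order $p$.

**Proposition 1.** *Let $U^i_s=\mathcal C_s\times\{P:g(s,P)\le0\}$, where $s\mapsto\mathcal C_s\subseteq[-K,K]^A$ is continuous with nonempty compact values. Assumptions 1 and 2 hold in each of the following cases.*

*(i) $\mathcal S$ is compact, $g$ is jointly continuous and convex in $P$, and for every $s$ some $P$ satisfies $g(s,P)<0$.*

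*(ii) $\mathcal S\subseteq\mathbb R^m$ is closed, $1\le p<\infty$, and $r>0$. The nominal laws $P^0_{sa}$ have finite $p$th moments and are $W_p$-continuous in $s$. Finally,*
$$g(s,P)=\max_aW_p(P_a,P^0_{sa})^p-r^p\quad\text{or}\quad g(s,P)=\sum_aW_p(P_a,P^0_{sa})^p-r^p.$$

Case (i) includes finitely many strictly feasible inequalities on continuous moments. Case (ii) allows $P^0_{sa}=\delta_{T(s,a)}$ for any continuous $T$.

### 2.3. Formulation of Robust Stochastic Games

For a bounded Borel function $v$, define
$$f^i_s(x;v)=\sup_{(C,P)\in U^i_s}\sum_a\pi^a(x)\Big\{C_a+\beta\int v\,dP_a\Big\},\qquad \gamma^i_s(x^{-i};v)=\inf_{u\in\Delta(A^i)}f^i_s(x^{-i},u;v).$$
As a supremum of linear functions, $f^i_s$ is convex in $x^i$. Moreover,
$$|f^i_s(x;v)|\le K+\beta\|v\|_\infty,\qquad |f^i_s(x;v)-f^i_s(x;v')|\le\beta\|v-v'\|_\infty,\tag{1}$$
and $\gamma^i_s$ satisfies the same bounds. We show after Lemma 3 that both functions are continuous in $(s,x)$. By Banach's theorem, each stationary profile therefore determines unique bounded Borel functions $V^i$ and $\tau^i$ with
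$$V^i(s)=f^i_s(\mathbf x(s);V^i),\qquad \tau^i(s)=\gamma^i_s(\mathbf x^{-i}(s);\tau^i).$$
These are player $i$'s robust cost and robust best response value.

**Definition 1.** The profile $\mathbf x$ is a *stationary $\varepsilon$-equilibrium* if $V^i(s)\le\tau^i(s)+\varepsilon$ for every $i$ and every $s$. It is a *stationary equilibrium* if this holds with $\varepsilon=0$.

For $\varepsilon=0$, this is the robust Markov perfect equilibrium of Kardeş et al.

Given a game $\Gamma$, the *labelled game* $\Gamma_L$ has states $(s,\ell)\in\mathcal S\times\{1,\dots,L\}$. At $(s,\ell)$, player $i$ considers all costs and laws whose $\mathcal S$-marginals form an element of $U^i_s$. The label is thus public, has no effect on the data, and has an unknown distribution. Note that $\Gamma_1=\Gamma$.

Each player's worst case attaches to the next state the label that is worst for him. Hence $\mathbf x$ is a stationary equilibrium of $\Gamma_L$ exactly when there are bounded Borel functions $\omega^i$ such that, for all $i,s,\ell$,
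$$\omega^i(s,\ell)=f^i_s(\mathbf x(s,\ell);\bar\omega^i)=\gamma^i_s(\mathbf x^{-i}(s,\ell);\bar\omega^i),\qquad \bar\omega^i(s):=\max_\ell\omega^i(s,\ell).\tag{2}$$

## 3. Existence of Equilibrium

Assumptions 1 and 2 hold throughout this section. Part I establishes a continuity property of worst-case costs. Part II constructs approximate equilibria, and Part III passes to the limit.

We use the following classical results.

- **Fan (1952) and Glicksberg (1952).** A correspondence from a nonempty compact convex subset of a locally convex Hausdorff space into itself has a fixed point if it has a closed graph and nonempty convex values.
- **Kuratowski (1966, §29).** Every sequence of nonempty subsets of a separable metric space has a subsequence $G_n$ converging to a closed set $G$. This means that every point of $G$ is a limit of points $g_n\in G_n$, and every cluster point of any sequence $g_n\in G_n$ lies in $G$.
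- **Kuratowski and Ryll-Nardzewski (1965).** If $E$ is compact metric and $G\subseteq\mathcal S\times E$ is closed with nonempty sections $G_s$, then $s\mapsto G_s$ has a Borel selection.
- **Skorokhod and Varadarajan** (Dudley 2002, Chapter 11). Weakly convergent laws on $\mathcal S$ can be realized by almost surely convergent random elements. Empirical measures of an i.i.d. sample converge weakly to its law almost surely.

**Part I: Continuity of worst-case costs.**

**Definition 2.** Uniformly bounded Borel functions $v_n$ *hypo-converge* to a bounded upper semicontinuous function $v$ if, for every $s$:

- $\limsup_n v_n(s_n)\le v(s)$ for every sequence $s_n\to s$;
- $v_n(s_n)\to v(s)$ for some sequence $s_n\to s$.

Subsequences inherit this property. Let $v^*(s)=\inf_{\delta>0}\sup_{d(s',s)<\delta}v(s')$ denote the upper semicontinuous envelope of $v$. Directly from the definition,
$$v_n\to v\text{ locally uniformly}\quad\Longrightarrow\quad v_n\text{ hypo-converges to }v^*.\tag{3}$$

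**Lemma 1.** *Let $E$ be compact metric and let $\sigma_n:\mathcal S\to E$ be Borel. Along a subsequence, the graphs of $\sigma_n$ converge to a closed set $G$ with the following properties. Each section $G_s$ is nonempty and compact, and it is a singleton if $s$ is isolated. For every continuous $\varphi:E\to\mathbb R$, the functions $\varphi\circ\sigma_n$ hypo-converge to $s\mapsto\max_{G_s}\varphi$.*

*Proof.* There are countably many isolated states. By diagonalization, we may assume that $\sigma_n(s)$ converges at each of them. Now apply Kuratowski's theorem to the graphs.

If $s_n\to s$, then $\sigma_n(s_n)$ has cluster points, and all of them lie in $G_s$. This gives nonemptiness and the first condition of Definition 2. Each $(s,e)\in G$ is a limit of points $(s_n,\sigma_n(s_n))$. Taking $e$ to maximize $\varphi$ gives the second condition. If $s$ is isolated, then $s_n=s$ eventually, so $e=\lim\sigma_n(s)$. Finally, $\max_{G_s}\varphi$ is upper semicontinuous because $G$ is closed and $E$ is compact. ∎

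The next lemma is a standard fact about hypo-convergence. Its first part is a Fatou lemma for varying measures (see Feinberg et al. 2014).

**Lemma 2.** *Let $v_n$ hypo-converge to $v$, and let $q\in\mathcal P$.*

*(a) If $q_n\to q$, then $\limsup_n\int v_n\,dq_n\le\int v\,dq$.*

*(b) There are $q_n\to q$ with $\int v_n\,dq_n\to\int v\,dq$.*

*Proof.* (a) Take $\xi_n\to\xi$ almost surely, with laws $q_n$ and $q$. Then $\limsup v_n(\xi_n)\le v(\xi)$ almost surely, and Fatou's lemma applies.

(b) Let $Q\subseteq\mathcal P\times\mathbb R$ be the set of limits of sequences $(q_n,\int v_n\,dq_n)$. It is the lower limit of a sequence of sets in a metrizable space, so it is closed. If $q$ has finite support, move each atom along the sequence supplied by Definition 2. This shows that $(q,\int v\,dq)\in Q$.

For general $q$, the empirical measures $q^m$ almost surely satisfy both $q^m\to q$ and $\int v\,dq^m\to\int v\,dq$. Since $Q$ is closed, it contains $(q,\int v\,dq)$. ∎

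**Lemma 3.** *If $s_n\to s$, $x_n\to x$, and $v_n$ hypo-converges to $v$, then*
$$f^i_{s_n}(x_n;v_n)\to f^i_s(x;v),\qquad \gamma^i_{s_n}(x_n^{-i};v_n)\to\gamma^i_s(x^{-i};v).$$

*Proof.* Choose $(C_n,P_n)\in U^i_{s_n}$ within $1/n$ of the supremum defining $f^i_{s_n}(x_n;v_n)$. Pass to a subsequence that attains the upper limit of these values. By Assumption 1, a further subsequence converges to some $(C,P)\in U^i_s$. Applying Lemma 2(a) for each $a$ gives
$$\limsup_n f^i_{s_n}(x_n;v_n)\le\sum_a\pi^a(x)\Big\{C_a+\beta\int v\,dP_a\Big\}\le f^i_s(x;v).$$

Conversely, fix any $(C,P)\in U^i_s$. Lemma 2(b) gives $\hat P_{n,a}\to P_a$ with $\int v_n\,d\hat P_{n,a}\to\int v\,dP_a$. Take $(C_n,P_n)\in U^i_{s_n}$ from Assumption 2. The $v_n$ are uniformly bounded and $\|P_{n,a}-\hat P_{n,a}\|\to0$, so $\int v_n\,dP_{n,a}\to\int v\,dP_a$. Therefore
$$\liminf_n f^i_{s_n}(x_n;v_n)\ge\sum_a\pi^a(x)\Big\{C_a+\beta\int v\,dP_a\Big\}.$$
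Taking the supremum over $(C,P)$ proves the first claim.

For $\gamma$, fixing $u$ bounds the upper limit. A convergent subsequence of near-minimizers in the compact set $\Delta(A^i)$ bounds the lower limit. ∎

Apply Lemma 3 and (3) to a constant sequence $v_n=v$. For every bounded Borel $v$, we obtain
$$f^i_s(x;v)=f^i_s(x;v^*),\qquad\gamma^i_s(x^{-i};v)=\gamma^i_s(x^{-i};v^*),\tag{4}$$
and these functions are continuous in $(s,x)$.

**Part II: Approximate equilibria.** From now on, let $E=X\times[-H,H]^I$.

**Lemma 4.** *For every $\eta>0$, each state $s$ has an open neighborhood $O$ such that*
$$|f^i_{s'}(x;v)-f^i_s(x;v)|\le\eta$$
*for all $s'\in O$, all $i$ and $x$, and all Borel $v$ with $\|v\|_\infty\le H$.*

*Proof.* Otherwise, for some $i$, the inequality fails along a sequence $(s_n,x_n,v_n)$ with $s_n\to s$. By compactness and Lemma 1, we may assume that $x_n\to x$ and that $v_n$ hypo-converges to some $v$. By Lemma 3, both $f^i_{s_n}(x_n;v_n)$ and $f^i_s(x_n;v_n)$ tend to $f^i_s(x;v)$, a contradiction. ∎

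**Lemma 5.** *For every $\eta>0$, there is a Borel map $(\mathbf x,w):\mathcal S\to E$, taking finitely many values on each compact set, such that for all $i$ and $s$,*
$$|f^i_s(\mathbf x(s);w^i)-w^i(s)|\le\eta,\qquad|\gamma^i_s(\mathbf x^{-i}(s);w^i)-w^i(s)|\le\eta.\tag{5}$$

*Proof.* Cover $\mathcal S$ by countably many neighborhoods $O_k$ from Lemma 4, belonging to states $s_k$. Put $B_k=O_k\setminus\bigcup_{j<k}O_j$. These sets partition $\mathcal S$, and $O_k\subseteq B_1\cup\dots\cup B_k$. In particular, each compact set meets only finitely many of them.

The product $E^{\mathbb N}$ is compact, convex, and metrizable. For $\xi=(x_k,w_k)_k\in E^{\mathbb N}$, let $\tilde w$ be the function equal to $w_k$ on $B_k$. Let $\Phi(\xi)$ consist of all $(y_k,z_k)_k$ such that
$$z^i_k=f^i_{s_k}(x_k^{-i},y^i_k;\tilde w^i)=\gamma^i_{s_k}(x_k^{-i};\tilde w^i)\quad\text{for all }i,k.$$
By (1), continuity, and convexity in $y^i_k$, this is a nonempty convex subset of $E^{\mathbb N}$.

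Convergence in $E^{\mathbb N}$ implies uniform convergence of $\tilde w$ on each $O_k$. By (3), Lemma 3, and (4), the defining equalities pass to limits, so $\Phi$ has a closed graph. Take a fixed point, and set $(\mathbf x,w)=(x_k,w_k)$ on $B_k$. Since $B_k\subseteq O_k$, Lemma 4 gives (5). ∎

**Part III: Exact equilibria.**

**Theorem 1 (Existence of Equilibrium).** *Let $\Gamma$ be an $I$-player discounted robust stochastic game with a Polish state space, finite action sets, and bounded costs, satisfying Assumptions 1 and 2.*

*(a) For every $\varepsilon>0$, $\Gamma$ has a stationary $\varepsilon$-equilibrium that takes finitely many values on each compact set.*

*(b) $\Gamma_I$ has a stationary equilibrium whose strategies and values are independent of the label outside a countable set of nonisolated states.*

*In particular, if $\mathcal S$ is discrete, then $\Gamma$ itself has a stationary equilibrium.*

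*Proof.* (a) By (1) and (5), both $V^i$ and $\tau^i$ are within $\eta/(1-\beta)$ of $w^i$. Take $\eta=(1-\beta)\varepsilon/2$.

(b) Let $\sigma_n=(\mathbf x_n,w_n)$ satisfy (5) with $\eta=1/n$. Pass to the subsequence given by Lemma 1, with limit $G\subseteq\mathcal S\times E$. Then $w^i_n$ hypo-converges to
$$v^i(s)=\max\{w^i:(x,w)\in G_s\}.$$
Every $(s,x,w)\in G$ is a limit of points $(s_n,\mathbf x_n(s_n),w_n(s_n))$. Applying Lemma 3 to (5) at $s_n$ yields
$$w^i=f^i_s(x;v^i)=\gamma^i_s(x^{-i};v^i)\qquad\text{for all }(s,x,w)\in G\text{ and all }i.\tag{6}$$

It remains to select from $G$ in a way that reproduces every $v^i$. The graph of $v^i$ is a separable metric space. Hence there is a countable set $D\subseteq\mathcal S$ such that, for each $i$, the set $\{(s,v^i(s)):s\in D\}$ is dense in that graph. Let $\sigma$ be a Borel selection of $G$. Define $(\mathbf x(s,\ell),\omega(s,\ell))\in G_s$ as follows:

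- if $s\notin D$, take $\sigma(s)$;
- if $s\in D$, take a point $(x,w)\in G_s$ with $w^\ell=v^\ell(s)$.

This map is Borel because $D$ is countable. It ignores the label outside $D$. It also ignores the label at isolated states, where $G_s$ is a singleton.

By construction, $\bar\omega^i\le v^i$ everywhere, with equality on $D$. Since $v^i$ is upper semicontinuous, $(\bar\omega^i)^*\le v^i$. For any $s$, there are $s_n\in D$ with $s_n\to s$ and $\bar\omega^i(s_n)=v^i(s_n)\to v^i(s)$. Hence $(\bar\omega^i)^*=v^i$. By (4), we may replace $v^i$ by $\bar\omega^i$ in (6). This gives (2). ∎

We next give two classes of games that need no label.

**Corollary 1 (Turn-based games).** *In Theorem 1, let $I=2$. Suppose that at each state $s$ there is a player $j$ such that $f^1_s$ and $f^2_s$ depend on $x$ only through $x^j$. Then $\Gamma$ has a stationary equilibrium.*

*Proof.* By (6), the coordinate $w^j$ is constant on $G_s$. A point maximizing the other coordinate therefore maximizes both. For $s\in D$, use that point under both labels. ∎

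**Corollary 2 (Sunspots).** *Let $Y$ be a nonempty Polish space without isolated points. Let $\Gamma$ on $\mathcal S$ and $\Gamma'$ on $\mathcal S\times Y$ both satisfy the hypotheses of Theorem 1. Suppose that, for every $i$ and $(s,y)$, taking $\mathcal S$-marginals maps player $i$'s uncertainty set in $\Gamma'$ onto $U^i_s$. Then $\Gamma'$ has a stationary equilibrium.*

*Proof.* Every nonempty open subset of $Y$ is infinite. Choosing distinct points successively from a countable base gives $I$ disjoint countable dense sets. Hence there is a Borel map $\lambda:Y\to\{1,\dots,I\}$ all of whose level sets are dense.

Take a solution of (2) for $\Gamma_I$, and use the profile $\mathbf x(s,\lambda(y))$. The functions $(s,y)\mapsto\omega^i(s,\lambda(y))$ and $(s,y)\mapsto\bar\omega^i(s)$ have the same upper semicontinuous envelope. By (4), they have the same worst-case costs in $\Gamma'$. For the second function, these costs equal $f^i_s(\cdot\,;\bar\omega^i)$. Thus (2) gives the equilibrium equations of $\Gamma'$. ∎

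For example, in Proposition 1(ii), append an i.i.d. uniform signal to the nominal dynamics and take the Wasserstein balls on $\mathcal S\times[0,1]$. Their marginals are the original balls. The resulting game has an exact stationary equilibrium for every $r>0$. This is a counterpart of the Nowak–Raghavan theorem that needs no densities.

**Corollary 3 (Compact actions).** *Let the $A^i$ be compact metric. Let nonempty sets $U^i_{sa}\subseteq[-K,K]\times\mathcal P$ satisfy Assumptions 1 and 2 with $(s,a)$ in place of $s$. Define*
$$f^i_s(x;v)=\int_A\ \sup_{(c,q)\in U^i_{sa}}\Big\{c+\beta\int v\,dq\Big\}\,(x^1\otimes\dots\otimes x^I)(da).$$
*Then the conclusions of Theorem 1 hold.*

*Proof.* The proof of Lemma 3 shows that the integrand converges whenever $(s_n,a_n)\to(s,a)$ and $v_n$ hypo-converges to $v$. Skorokhod's representation and bounded convergence then give Lemma 3 for $f$, and hence for $\gamma$. The rest of the proof of Theorem 1 uses only that lemma, (1), convexity in $x^i$, and the fact that $\Delta(A^i)$ is compact, convex, and metrizable. ∎

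## 4. The Number of Labels

Theorem 1(b) cannot be improved by using fewer label values.

**Theorem 2.** *Let $I\ge2$, $\beta\in(0,1)$, and $r>0$. There is an $I$-player game with two actions per player, a countable compact state space $\mathcal S\subseteq\mathbb R$, known continuous costs, and transition uncertainty sets*
$$\prod_a\{q:W_1(q,\delta_{T(s,a)})\le r\},\qquad T\text{ continuous},$$
*such that $\Gamma_L$ has no stationary equilibrium for any $L<I$.*

*Proof.* Player indices are taken modulo $I$, and the actions are $0$ and $1$. Put $R=1/(1-\beta)$ and $M=2R^2+1$.

*The game.* The states form $I+2$ clusters. They are the singletons $\{o\},\{b_1\},\dots,\{b_I\}$ and a hub
$$Z=\{h\}\cup\{z_{jn}:1\le j\le I,\ n\ge0\}.$$
The hub consists of distinct points in an interval of length $r$, with $z_{jn}\to h$ as $n\to\infty$. Distinct clusters are at distance at least $\Lambda$, chosen so that $\delta:=2R^2r/\Lambda$ satisfies $R\delta<1/2$.

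Costs not listed below are zero.

- At $o$, we have $T=o$.
- At $b_j$, only player $j+1$'s action matters. If he plays $0$, he pays $\beta/2$, player $j$ pays $R$, and $T=o$. If he plays $1$, player $j$ pays $-R$ and $T=h$.
- At $z\in Z$, we have $T=b_j$ if $j$ is the only player choosing $1$, and $T=o$ if there is no such player. Player $i$ pays
$$a^{i-1}+a^i\Big(t^i(z)+M\sum_{k\ne i}a^k\Big).$$
Here $t^i(h)=0$, $t^j(z_{jn})=2^{-n}M$, and $t^i(z_{jn})=3\cdot2^{-n}M$ for $i\ne j$.

These data are continuous.

*Preliminary bounds.* Suppose $(\mathbf x,\omega)$ satisfies (2) with $L<I$, and put
$$\rho^i(y)=\sup\Big\{\int\bar\omega^i\,dq:W_1(q,\delta_y)\le r\Big\}.$$
Then $\mathbf x(s,\ell)$ is a Nash equilibrium, with cost vector $\omega(s,\ell)$, of the finite game in which player $i$ pays his stage cost plus $\beta\rho^i(T(s,a))$.

Every stage cost is at least $-R$, and action $0$ costs at most $R$. Hence $|\omega^i|\le R^2$. Let $y$ lie in a cluster $F$. The ball around $\delta_y$ contains every point mass in $F$, and its members put mass at most $r/\Lambda$ outside $F$. Therefore
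$$\sup_F\bar\omega^i\le\rho^i(y)\le\sup_F\bar\omega^i+\delta.\tag{7}$$
Since $\bar\omega^i(o)=\beta\rho^i(o)$, this gives $0\le\rho^i(o)\le R\delta<1/2$.

Put $e_i=\beta(\rho^i(o)-\rho^i(b_i))$, so that $e_i<M$. At $z\in Z$, player $i$'s cost of action $1$ minus that of action $0$ is
$$\begin{cases}t^i(z)-e_i,&\text{if all other players choose }0,\\ \text{at least }M-2R^2>0,&\text{otherwise.}\end{cases}\tag{8}$$
At $z_{10}$, all players therefore choose $0$, and player $i$'s cost is $\beta\rho^i(o)\ge0$. By (7), $\rho^i(h)\ge0$. Both options of player $j+1$ at $b_j$ thus have nonnegative cost, so $\rho^{j+1}(b_j)\ge0$.

*Step 1: $e_i\le0$ for all $i$.* Suppose $e_j=\max_ie_i>0$. Choose $n\ge1$ with $2^{-n}M<e_j\le2^{1-n}M$. By (8), at $z_{jn}$ every player other than $j$ chooses $0$, and so $j$ chooses $1$. The cost to player $j+1$ is $1+\beta\rho^{j+1}(b_j)\ge1$. By (7),
$$\rho^{j+1}(h)\ge1>\tfrac12+\rho^{j+1}(o).$$
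Hence player $j+1$ chooses $0$ at $b_j$ under every label. It follows that $\rho^j(b_j)\ge R>\rho^j(o)$, contradicting $e_j>0$.

*Step 2: $e_j>0$ for some $j$.* By Step 1 and (8), action $0$ is a best response throughout the hub, and it is the only one at states other than $h$. At $h$, under each label, at most one player uses action $1$ with positive probability. Since $L<I$, some player $j$ never uses action $1$ in the hub.

Let $k=j+1$, and let $N$ be the maximum of $\rho^k$ over $\{o,h\}\cup\{b_m:m\ne j,k\}$. On the clusters of these points, action $0$ has zero stage cost for player $k$ and leads nominally to one of these points. By (7), $N\le\beta N+\delta$. Hence $\rho^k(h)\le R\delta<1/2$, and player $k$ chooses $1$ at $b_j$ under every label.

Similarly, let $N'$ be the maximum of $\rho^j$ over $\{o,h\}\cup\{b_m:m\ne j\}$. On the corresponding clusters, action $0$ costs player $j$ at most $1$ and leads nominally to one of these points. Thus $N'\le1+\beta N'+\delta$, that is, $N'\le R(1+\delta)$. Consequently,
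$$\rho^j(b_j)\le-R+\beta R(1+\delta)+\delta=-1+R\delta<0\le\rho^j(o).$$
So $e_j>0$, contradicting Step 1. ∎

## 5. A Queueing Control Application

We consider a fluid version of the flow control problem of Kardeş et al. The buffer content is $s\in[0,1]$. The actions of the routers and the service provider determine an inflow $\lambda_a$ and a service volume $\mu_a$. The nominal next state is
$$T(s,a)=\min\{1,\max\{0,s+\lambda_a-\mu_a\}\}.$$
For each $a$, the players consider all laws whose mean absolute deviation from $T(s,a)$ is at most $r>0$. Costs are known, bounded by $K$, and $\kappa$-Lipschitz in $s$. They need not sum to zero.

By Proposition 1(ii), Theorem 1 applies. We now make part (a) explicit. Partition $[0,1]$ into $N$ intervals $B_k$ of equal length, with midpoints $s_k$. Consider the finite robust game whose state $k$ has the costs of $s_k$ and, for each $a$, the transition uncertainty set
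$$\Big\{p\in\mathbb R^N_+:\ \sum_mp_m=1,\quad\sum_mp_m\operatorname{dist}(T(s_k,a),B_m)\le r\Big\}.\tag{9}$$
These sets are polytopes, so the multilinear system of Kardeş et al. (2011, Theorem 5) characterizes the equilibria of this game.

**Proposition 2.** *Any stationary equilibrium of the finite game, extended to be constant on each $B_k$, is a stationary $\varepsilon$-equilibrium of the fluid game with*
$$\varepsilon=\frac{\kappa+2\beta H/r}{(1-\beta)N}.$$

*Proof.* Let $w$ be a player's equilibrium value, extended in the same way, so that $|w|\le H$. Let $\rho(y)$ be the supremum of $\int w\,dq$ over the $W_1$-ball of radius $r$ around $\delta_y$.

Suppose $q$ lies in the ball of radius $r+\theta$ around $\delta_y$. Then $(1-t)q+t\delta_y$, with $t=\theta/(r+\theta)$, lies in the ball of radius $r$. This changes the integral by at most $2H\theta/r$. It follows that $\rho$ is $(2H/r)$-Lipschitz.

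Next, $\rho(T(s_k,a))$ equals the maximum of $\sum_mp_mw(s_m)$ over (9). Indeed, every $q$ in the ball gives a feasible vector $p_m=q(B_m)$. Conversely, for every $\theta>0$, a feasible $p$ arises in this way from a law in the ball of radius $r+\theta$, and we may let $\theta\to0$.

Thus the equilibrium equations hold exactly at the midpoints. Since $T$ is 1-Lipschitz in $s$, (5) holds with $\eta=(\kappa+2\beta H/r)/(2N)$. The proof of Theorem 1(a) gives the claim. ∎

## 6. Concluding Remarks and Future Research

Under compactness and tolerance, the finite-state existence theorem extends to Polish state spaces without transition densities. The exact version needs a label in general, and Theorems 1 and 2 determine the optimal number of its values.

Tolerance is a real restriction on a continuum. It typically fails for known transition laws and for Kullback–Leibler or total variation balls, and our results make no claim about those models. Two questions remain open here: whether the label can be dropped for generic costs, and whether an analogous theorem holds for limiting average costs.

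## Appendix

**Proof of Proposition 1.** The requirements on the cost component follow from the continuity of $\mathcal C_s$, so we consider only transitions.

For Assumption 1, case (i) follows from the compactness of $\mathcal P$ and the continuity of $g$. In case (ii), the laws $P_{n,a}$ have bounded $p$th moments and are therefore tight. Every weak cluster point is feasible because $W_p$ is jointly lower semicontinuous under weak convergence (Villani 2009, Chapter 6).

For Assumption 2, let $s_n\to s$, $g(s,P)\le0$, and $\hat P_n\to P$. It suffices to find $P'_n$, $\check P_n$, and $c>0$ such that
$$\|P'_{n,a}-\hat P_{n,a}\|\to0\ \text{ for all }a,\qquad\limsup_ng(s_n,P'_n)\le0,\qquad g(s_n,\check P_n)\le-c\ \text{ for large }n.$$
Indeed, put $e_n=\max\{g(s_n,P'_n),0\}$ and $t_n=e_n/(e_n+c)$, so that $t_n\to0$. In both cases $g$ is convex in $P$. Hence $P_n=(1-t_n)P'_n+t_n\check P_n$ is feasible at $s_n$ for large $n$, and $\|P_{n,a}-\hat P_{n,a}\|\to0$.

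In case (i), take $P'_n=\hat P_n$, and let $\check P_n$ be a fixed strictly feasible point at $s$.

In case (ii), take $\check P_n=P^0_{s_n}$ and $c=r^p$. For each $a$, choose $\xi_n\to\xi$ almost surely, with laws $\hat P_{n,a}$ and $P_a$. Let $\xi'_n=\xi_n$ if $|\xi_n-\xi|\le1$, and $\xi'_n=\xi$ otherwise. Let $P'_{n,a}$ be the law of $\xi'_n$. Then
$$\|P'_{n,a}-\hat P_{n,a}\|\le2\Pr(|\xi_n-\xi|>1)\to0,$$
and $W_p(P'_{n,a},P_a)\to0$ by bounded convergence. The triangle inequality gives $g(s_n,P'_n)\to g(s,P)\le0$. ∎
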